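# Left–Right Equivalence versus Order Independence of Kalman Updates on Matrix Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**—With a full-order covariance reset, the extended Kalman filter (EKF) on a matrix Lie group does not depend on the choice between left- and right-invariant errors. This paper determines when such an update can also be made independent of the order in which simultaneous measurements are processed. We consider direct state measurements with small residuals, and all smooth invariant updates that retain only an estimate and a covariance and agree with the Kalman update to leading order. Both properties can hold together if and only if $[x,[x,y]]$ always lies in the span of $x$ and $y$. This is true for $\mathrm{SO}(3)$ and $\mathrm{SE}(2)$, and false for $\mathrm{SE}(3)$ and $\mathrm{SE}_2(3)$. When it is false, exchanging two measurements with residuals of size $\epsilon$ can move the estimate of any left–right equivalent update by an explicit multiple of $\epsilon^3$. The EKF with full-order reset attains this exponent. On the inertial navigation group, we construct an order-independent update that gives up equivalence. On $\mathrm{SE}_m(3)$, we show that an invariant linear space of cost functions needs exactly $3m(m+1)$ additional parameters to treat both errors alike.

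## I. Introduction

A linear Kalman filter returns the same estimate in any coordinates and for any ordering of independent simultaneous measurements. Both properties are generally lost when the state belongs to a matrix Lie group. The designer must then select an error definition and a processing order, and each choice affects the estimate.

The first choice is now well understood. The invariant EKF [3] has distinct left and right versions. Maurer, Basso, Schmidt-Didlaukies and Bryne [1] proved that the two versions coincide once the covariance is reset with the full group Jacobian, a step also found in [4]. They call the resulting filter the LEKF. Ge et al. [2] obtained the equivalence in parallel and also treated discrete-time systems. A related reset uses parallel transport [5].

The second choice is tied to the fusion of concentrated Gaussians. Fusion rules have been built from truncated series, iterative optimization and curvature corrections [6]–[9]. These refinements suggest that a sufficiently careful update might remove the dependence on order while keeping the equivalence of [1]. We are not aware of an earlier lower bound that excludes this.

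Exact fusion is known for particular distributions. Examples are the matrix Fisher family on $\mathrm{SO}(3)$ [10] and a Bingham-type family on $\mathrm{SE}(2)$ [11]. Distributions on $\mathrm{SO}(3)\times\mathbb R^n$ are developed in [12], [13], and conjugate distributions on $\mathrm{SE}_n(3)$ in [14]. A link between order invariance and exponential families is studied in [15] for online learning. We claim no novelty for the existence of conjugate families. Our question is what is possible with only an estimate and a covariance, without assuming any underlying family.

This paper makes three contributions. The first two concern direct measurements with small residuals and the update rules of Definition 1, which allow any smooth higher-order modification of the gain and the reset.

First, we prove a cubic lower bound on the order dependence of every left–right equivalent rule. Its constant does not depend on the rule, and it persists under approximate equivalence. Where the constant is positive, the exponent attained by the LEKF cannot be improved.

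Second, we list the Lie algebras for which the constant vanishes. On each of them, we construct a rule that is both equivalent and order independent.

Third, we examine two ways around the bound on navigation groups. Giving up equivalence permits exact order independence on the group simulated in [1], with no additional memory. Keeping left–right symmetry within a linear space of cost functions raises the parameter count from 27 to exactly 33 on $\mathrm{SE}(3)$, and from 54 to exactly 72 on $\mathrm{SE}_2(3)$.

Section II collects the preliminaries, and Section III defines the class of updates. Section IV proves the lower bound, and Section V gives the classification. Section VI treats the navigation groups, and Section VII concludes.

## II. Preliminaries

### A. Notation

We work with information matrices $\Lambda=P^{-1}$, which are symmetric positive definite. An invertible change of variables $A$ acts on them by
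$$A\cdot\Lambda:=A^{-\mathsf T}\Lambda A^{-1}.$$
We write $\|x\|_\Lambda^2:=x^{\mathsf T}\Lambda x$. The symbol $\mathcal O_j$ denotes a remainder of order at least $j$ in the small Lie algebra variables. All maps are smooth, so these remainders are locally uniform in the information matrices.

### B. Matrix Lie Groups

Let $\mathrm G$ be a matrix Lie group of dimension $k$. We identify its Lie algebra $\mathfrak g$ with $\mathbb R^k$ and write $\mathrm{ad}_xy=[x,y]$. The right group Jacobian and the parallel transport matrix [5], [8] are
$$\mathrm J_\zeta:=\int_0^1\mathrm{Ad}_{\exp(-s\zeta)}\,ds,\qquad T_\zeta:=\mathrm{Ad}_{\exp(-\zeta/2)}.$$
Both equal $I-\tfrac12\mathrm{ad}_\zeta+\mathcal O_2$. The left Jacobian is $\bar{\mathrm J}_\zeta=\mathrm J_{-\zeta}$, and $\mathrm{Ad}_{\exp\zeta}T_\zeta=T_{-\zeta}$.

We use the Baker–Campbell–Hausdorff (BCH) formula in its ordinary and symmetric forms [17, Sec. III.4]:
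$$\log(e^\xi e^\eta)=\xi+\eta+\tfrac12[\xi,\eta]+\mathcal O_3,\tag{1}$$
$$\log(e^{\xi/2}e^\eta e^{\xi/2})=\xi+\eta+B(\xi,\eta)+\mathcal O_5,\tag{2}$$
where $B(\xi,\eta):=-\tfrac1{24}[\xi+2\eta,[\xi,\eta]]$.

The group $\mathrm{SE}_m(3)$ consists of tuples $(R,p_1,\dots,p_m)$ with $R\in\mathrm{SO}(3)$, $p_i\in\mathbb R^3$ and product $(R',p_i')(R,p_i)=(R'R,\,R'p_i+p_i')$. The group $\mathrm{SE}_m(2)$ is its planar analogue. The cross-product matrix of $v\in\mathbb R^3$ is $v^\times$.

## III. Measurement Updates on Matrix Lie Groups

### A. Measurements and Update Rules

A *direct measurement* is a pair $(z,M)$, where $z\in\mathrm G$ is a noisy copy of the state and $M$ is its information matrix in the body frame. The standard model is $z=g\exp(\eta)$ with $\eta\sim\mathcal N(0,M^{-1})$. In the framework of [1], this is the output function $c(g)=\log(z^{-1}g)$ with observed value zero.

On the additive group $\mathbb R^k$, these measurements are linear and the Kalman update is order independent. Any obstruction is therefore due to the group. The measurements below are simultaneous, so no propagation takes place between them.

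**Definition 1.** An *update rule* is a pair of smooth maps $(Z,F)$, defined on a neighborhood of the set of all triples $(\Lambda,M,0)$, such that $F$ is positive definite and
$$Z(\Lambda,M,\nu)=(\Lambda+M)^{-1}M\nu+\mathcal O_2,\qquad F(\Lambda,M,\nu)=\Lambda+M+\mathcal O_1.\tag{3}$$

Each rule defines the two filters of Algorithm 1. The right filter is the left filter applied to the inverse state, since inversion exchanges the two error definitions.

> **Algorithm 1: Left and Right Filters of a Rule**
>
> **Left update:** Given $(g_o,\Lambda)$ and $(z,M)$, set $\nu=\log(g_o^{-1}z)$ and
> $$g_o^+=g_o\exp Z(\Lambda,M,\nu),\qquad \Lambda^+=F(\Lambda,M,\nu).$$
>
> **Right update:** With $\bar\Lambda=\mathrm{Ad}_{g_o}\cdot\Lambda$, $\bar M=\mathrm{Ad}_z\cdot M$ and $\bar\nu=\log(zg_o^{-1})$, set
> $$\bar g_o^+=\exp\big(-Z(\bar\Lambda,\bar M,-\bar\nu)\big)\,g_o,\qquad \bar\Lambda^+=F(\bar\Lambda,\bar M,-\bar\nu).$$

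In information form, the left LEKF of [1] is the rule
$$Z=(\Lambda+C^{\mathsf T}MC)^{-1}C^{\mathsf T}M\nu,\qquad F=\mathrm J_Z\cdot(\Lambda+C^{\mathsf T}MC),\tag{4}$$
with $C=\mathrm J_{-\nu}^{-1}$. The right LEKF has innovation $\mathrm{Ad}_z^{-1}\bar\nu$ and output matrix $\mathrm{Ad}_z^{-1}\mathrm J_{\bar\nu}^{-1}$, and it resets with $\bar{\mathrm J}_{\bar\zeta}=\mathrm J_{-\bar\zeta}$ after a correction $\bar\zeta$. It is therefore the right filter of (4).

### B. Equivalence and Order Independence

**Definition 2.** A rule is *two-sided* if, for all $g_o,\Lambda,M$ and sufficiently small $\nu$,
$$\bar g_o^+=g_o^+,\qquad \bar\Lambda^+=\mathrm{Ad}_{g_o^+}\cdot\Lambda^+.\tag{5}$$
It is *balanced* if, for $g_o=I$ and all $\Lambda,M$,
$$\log\bar g_o^+-\log g_o^+=\mathcal O_3,\qquad \bar\Lambda^+-\mathrm{Ad}_{g_o^+}\cdot\Lambda^+=\mathcal O_2.\tag{6}$$

Condition (5) is the equivalence established for the LEKF in [1, Thm. 1], so (4) is two-sided. Condition (6) is much weaker, because it asks for only one order beyond what (3) guarantees. It still holds if $\mathrm J_Z$ in (4) is replaced by any smooth matrix $I-\tfrac12\mathrm{ad}_Z+\mathcal O_2$. Thus the first-order and parallel transport resets are balanced.

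**Definition 3.** A rule is *order independent* if, for every finite list of information matrices, the final pair $(g_o,\Lambda)$ of its left filter does not depend on the ordering of the measurements, provided that they lie sufficiently close to the initial estimate.

To quantify order dependence, start the left filter at $(I,\Lambda_0)$ with the measurements $(e^x,M_1)$ and $(e^y,M_2)$. Let $g_{12}$ and $g_{21}$ be the estimates produced by the two orderings. The *order gap* is
$$\Delta(x,y):=\log(g_{21}^{-1}g_{12}).$$

## IV. A Lower Bound on the Order Gap

This section proves the main result. We need two lemmas. The first shows that a balanced rule has no free terms at the first order beyond (3). Its parity argument resembles the one used for symmetric integrators [17].

**Lemma 1.** *Let the rule be balanced. For each $(\Lambda,L)$, there are a homogeneous cubic map $\tau_{\Lambda,L}$ and a homogeneous quadratic matrix-valued map $Q_{\Lambda,L}$, depending smoothly on $(\Lambda,L)$, such that for $M=T_\nu\cdot L$,*
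$$Z=(\Lambda+L)^{-1}L\nu+\tau_{\Lambda,L}(\nu)+\mathcal O_4,$$
$$F=T_Z\cdot\big(\Lambda+L+Q_{\Lambda,L}(\nu)+\mathcal O_3\big).$$

*Proof.* Define
$$\tilde Z(\nu):=Z(\Lambda,T_\nu\cdot L,\nu),\qquad \tilde F(\nu):=T_{\tilde Z(\nu)}^{-1}\cdot F(\Lambda,T_\nu\cdot L,\nu).$$
At $g_o=I$, we have $\bar\nu=\nu$, $\bar\Lambda=\Lambda$ and $\bar M=T_{-\nu}\cdot L$. Algorithm 1 then gives
$$\log g_o^+=\tilde Z(\nu),\qquad \mathrm{Ad}_{g_o^+}\cdot\Lambda^+=T_{-\tilde Z(\nu)}\cdot\tilde F(\nu),$$
$$\log\bar g_o^+=-\tilde Z(-\nu),\qquad \bar\Lambda^+=T_{\tilde Z(-\nu)}\cdot\tilde F(-\nu).$$
The first part of (6) reads $\tilde Z(\nu)+\tilde Z(-\nu)=\mathcal O_3$. Hence $\tilde Z$ has no quadratic term, and the two transport matrices agree up to $\mathcal O_3$. The second part of (6) now yields $\tilde F(\nu)-\tilde F(-\nu)=\mathcal O_2$, so $\tilde F$ has no linear term. The leading terms follow from (3). ∎

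**Lemma 2.** *Let the rule be balanced, and write $M_1=T_x\cdot L_1$ and $M_2=T_y\cdot L_2$. Set*
$$S=\Lambda_0+L_1,\qquad \Sigma=S+L_2,$$
$$s=S^{-1}L_1x,\qquad w=y-s,\qquad t=\Sigma^{-1}L_2w,\qquad \Omega=\tfrac18\mathrm{ad}_{[s,y]}.$$
*Then $\log g_{12}=\Sigma^{-1}(L_1x+L_2y)+\Gamma_{12}+\mathcal O_4$, where*
$$\begin{aligned}\Gamma_{12}={}&B(s,t)+\Sigma^{-1}\Big\{L_2B(-s,y)+(L_2\Omega+\Omega^{\mathsf T}L_2)(w-t)-Q_{\Lambda_0,L_1}(x)\,t\Big\}\\&+\Sigma^{-1}S\,\tau_{\Lambda_0,L_1}(x)+\tau_{S,L_2}(w).\end{aligned}\tag{7}$$

*Proof.* Abbreviate $\tau_1=\tau_{\Lambda_0,L_1}(x)$. By Lemma 1, the first update produces $(e^\zeta,T_\zeta\cdot S')$, where
$$\zeta=s+\tau_1+\mathcal O_4,\qquad S'=S+Q_{\Lambda_0,L_1}(x)+\mathcal O_3.$$
The second residual is $\nu=\log(e^{-\zeta}e^y)$. We transport the data of the second update back with $T_\zeta^{-1}$. By (2), the residual becomes
$$\nu':=T_\zeta^{-1}\nu=\log(e^{-\zeta/2}e^ye^{-\zeta/2})=w-\tau_1+B(-s,y)+\mathcal O_4.$$
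The measurement information becomes
$$L':=(T_\zeta^{-1}T_\nu^{-1})\cdot M_2=H^{\mathsf T}L_2H,\qquad H:=T_y^{-1}T_\nu T_\zeta.$$
Since $\nu=y-\zeta-\tfrac12[\zeta,y]+\mathcal O_3$, formula (1) gives
$$\log(e^{y/2}e^{-\nu/2}e^{-\zeta/2})=\tfrac14[\zeta,y]-\tfrac18[\zeta,y]+\mathcal O_3.$$
Therefore $H=I+\Omega+\mathcal O_3$ and $L'=L_2+L_2\Omega+\Omega^{\mathsf T}L_2+\mathcal O_3$.

By Lemma 1 again, the second correction is $T_\zeta\zeta'$, where
$$\zeta'=(S'+L')^{-1}L'\nu'+\tau_{S,L_2}(w)+\mathcal O_4.$$
Its first term expands as
$$t+\Sigma^{-1}\big\{L_2(\nu'-w)+(L'-L_2)(w-t)-(S'-S)t\big\}+\mathcal O_4.$$
Finally, $g_{12}=e^\zeta\exp(T_\zeta\zeta')=e^{\zeta/2}e^{\zeta'}e^{\zeta/2}$, so (2) yields
$$\log g_{12}=\zeta+\zeta'+B(s,t)+\mathcal O_4.$$
The claim follows from $s+t=\Sigma^{-1}(L_1x+L_2y)$ and $I-\Sigma^{-1}L_2=\Sigma^{-1}S$. ∎

The designer controls $\tau$ and $Q$. We now give fourteen experiments in which a fixed combination of the outcomes is unaffected by both.

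For a prior information matrix $\Lambda$, define
$$\kappa(\Lambda):=\max\big\{n^{\mathsf T}\Lambda\,[a,[a,b]]\;:\;a,b,n\text{ orthonormal for }\Lambda\big\}\ge0,$$
with $\kappa=0$ if $k\le2$. For $k\geq3$, fix a maximizing triple and put $a_\pm=(a\pm b)/\sqrt2$. The experiments use
$$\Lambda_0=M_1=\Lambda,\qquad M_2=\Lambda+(\lambda-1)\Lambda nn^{\mathsf T}\Lambda,\qquad\lambda\in\{1,4\},\tag{8}$$
and the seven pairs of directions
$$(x,y)\in\{(\pm a,b),\ (0,b),\ (\pm a_+,a),\ (\pm a_-,a)\}.\tag{9}$$

**Theorem 1.** *For every balanced rule, and in particular every two-sided rule, the following hold.*

*a) For all $\Lambda_0,M_1,M_2$, the order gap is $\mathcal O_3$.*

*b) For $k\ge3$ and every $\Lambda$, the maximum over the experiments (8), (9) satisfies*
$$\lim_{\epsilon\downarrow0}\ \epsilon^{-3}\max\|\Delta(\epsilon x,\epsilon y)\|_\Lambda\ \ge\ \frac{\kappa(\Lambda)}{1296}.\tag{10}$$

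*Proof.* The leading term in Lemma 2 is identical for the two orderings. Moreover, replacing $L_i=M_i+\mathcal O_1$ by $M_i$ changes the cubic terms by $\mathcal O_4$. Hence
$$\Delta=\Gamma_{12}-\Gamma_{21}+\mathcal O_4,\tag{11}$$
where $\Gamma_{21}$ is (7) with the measurements exchanged, and both are evaluated at $L_i=M_i$. This proves a) and the existence of the limit in b).

For b), choose a basis in which $\Lambda=I$, and let $E=\mathrm{span}\{a,b\}$. For a homogeneous cubic polynomial $f$ on $E\times E$, define
$$\begin{aligned}\mathcal Lf:={}&\tfrac12\big(f(a,b)+f(-a,b)\big)-f(0,b)\\&-\tfrac14\big(f(a_+,a)+f(-a_+,a)-f(a_-,a)-f(-a_-,a)\big).\end{aligned}$$
The absolute values of these coefficients sum to 3. Write the part of $f$ that is quadratic in $x$ as $\phi(x,x;y)$, with $\phi$ trilinear and symmetric in its first two arguments. Then
$$\mathcal Lf=\phi(a,a;b)-\phi(a,b;a).$$

Thus $\mathcal L$ annihilates every term whose degree in $x$ is not two. It also annihilates every cubic form in a single combination $\alpha x+\alpha'y$ with scalar coefficients, because $\phi$ is then fully symmetric. For $u(x,y):=n^{\mathsf T}[x,[x,y]]$, on the other hand,
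$$\mathcal Lu=\kappa-\tfrac12n^{\mathsf T}[a,[b,a]]=\tfrac32\kappa.$$
We write $\equiv$ for equality after applying $\mathcal L$. All the matrices in (8) act as the identity on $E$, while $n^{\mathsf T}M_2=\lambda n^{\mathsf T}$ and $n^{\mathsf T}\Sigma^{-1}=n^{\mathsf T}/(2+\lambda)$.

*Ordering 12.* Here $s=x/2$, $w=y-x/2$, $t=w/3$ and $\Omega=\tfrac1{16}\mathrm{ad}_{[x,y]}$. Both $\tau$ terms in (7) are annihilated. Furthermore,
$$\begin{aligned}n^{\mathsf T}B(s,t)&=-\tfrac1{24}n^{\mathsf T}\big[\tfrac16x+\tfrac23y,\ \tfrac16[x,y]\big]\equiv-\tfrac1{864}u,\\ n^{\mathsf T}B(-s,y)&=-\tfrac1{24}n^{\mathsf T}\big[-\tfrac12x+2y,\ -\tfrac12[x,y]\big]\equiv-\tfrac1{96}u,\\ n^{\mathsf T}\Omega(w-t)&=\tfrac1{16}n^{\mathsf T}\big[[x,y],\ \tfrac23y-\tfrac13x\big]\equiv\tfrac1{48}u.\end{aligned}$$
The remaining terms in the braces of (7) are $\Omega^{\mathsf T}(w-t)$ and $-Q_{I,I}(x)t$. Neither depends on $\lambda$, the latter because the first update has not yet seen $M_2$. Consequently,
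$$\mathcal L(n^{\mathsf T}\Gamma_{12})=\Big(\frac{\lambda}{96(2+\lambda)}-\frac1{864}\Big)\mathcal Lu+\frac{\rho_0}{2+\lambda}=\frac{\mathcal Lu}{108}+\frac{\rho_1}{2+\lambda},$$
with $\rho_0,\rho_1$ independent of $\lambda$.

*Ordering 21.* Now $s=y/2$, $w=x-y/2$ and $t=w/3$. The $\tau$ terms are again annihilated. So is the term $Q_{I,M_2}(y)t$, whose degree in $x$ is at most one. The other terms in the braces do not depend on $\lambda$, since the last measurement has information $I$. Also,
$$n^{\mathsf T}B(s,t)=-\tfrac1{24}n^{\mathsf T}\big[\tfrac16y+\tfrac23x,\ \tfrac16[y,x]\big]\equiv\tfrac1{216}u.$$
Hence $\mathcal L(n^{\mathsf T}\Gamma_{21})=\mathcal Lu/216+\rho_2/(2+\lambda)$, with $\rho_2$ independent of $\lambda$.

For $f_\lambda:=n^{\mathsf T}(\Gamma_{12}-\Gamma_{21})$, we have shown that
$$\mathcal Lf_\lambda=\frac{\kappa}{144}+\frac{\rho_1-\rho_2}{2+\lambda}.$$
The rule-dependent constants therefore cancel in
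$$2\,\mathcal Lf_4-\mathcal Lf_1=\frac{\kappa}{144}.\tag{12}$$
The left side combines the fourteen values of $f_\lambda$ with coefficients of total absolute value 9. One of these values has magnitude at least $\kappa/1296$, and (11) gives (10). ∎

The bound also limits accuracy. Take any estimator that treats the two measurements symmetrically, such as a batch posterior mode under any noise model. By the triangle inequality in exponential coordinates, one of the two recursive estimates differs from it by at least half the gap, to leading order.

The next proposition shows that omitting the reset loses the exponent three.

**Proposition 1.** *Omit the reset $\mathrm J_Z$ in (4), and let $\Lambda_0=M_1=M_2=\Lambda$. Then*
$$\Delta(x,0)=-\tfrac1{36}\Lambda^{-1}\mathrm{ad}_x^{\mathsf T}\Lambda x+\mathcal O_3.$$
*If $\mathfrak g$ is not abelian, the quadratic term is nonzero for some $x$ and $\Lambda$.*

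*Proof.* We compare with the LEKF, whose gap is $\mathcal O_3$. The two filters have the same $g_{21}$, because the first correction in that ordering is zero.

In ordering 12, they share the first correction $\zeta=x/2+\mathcal O_2$. Omitting the reset changes the information matrix by $\delta=-(\mathrm{ad}_\zeta^{\mathsf T}\Lambda+\Lambda\,\mathrm{ad}_\zeta)+\mathcal O_2$. The second residual is $-\zeta$, so the second correction changes by $\tfrac19\Lambda^{-1}\delta\zeta+\mathcal O_3$. This is the stated expression.

If $\mathrm{ad}_x\ne0$, the vectors $\Lambda x$ fill an open set as $\Lambda$ varies, so they cannot all lie in $\ker\mathrm{ad}_x^{\mathsf T}$. ∎

## V. Groups Admitting Both Invariances

We now show that $\kappa$ is the only obstruction. The constructions use the familiar fact that Bayes' rule adds log-likelihoods.

### A. Cost Spaces

A *cost space* is a finite-dimensional vector space $V$ of smooth functions on $\mathrm G$ with three properties:

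1. It contains the constants.
2. It is invariant under left translations.
3. Every polynomial of degree at most two is the second-order Taylor polynomial at $0$ of $f\circ\exp$ for some $f\in V$.

The third property can be checked in any chart centered at $I$. The *size* of $V$ is $\dim V-1$. It is at least $k(k+3)/2$, the number of parameters in $(g_o,\Lambda)$. We call $V$ *minimal* when equality holds, and *two-sided* when it is invariant under inversion.

**Lemma 3.** *A minimal cost space $V$ defines an order-independent rule. This rule is two-sided if $V$ is two-sided, and it commutes with every automorphism of $\mathrm G$ that preserves $V$.*

*Proof.* By minimality and left invariance, an element of $V$ is determined by its second-order Taylor polynomial at any one point. Let $f_{h,\Lambda}\in V$ be the element with
$$f_{h,\Lambda}(he^\xi)=\tfrac12\xi^{\mathsf T}\Lambda\xi+\mathcal O_3.$$
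It satisfies $f_{h,\Lambda}(g)=f_{I,\Lambda}(h^{-1}g)$ and is smooth in $(h,\Lambda)$. For $z=g_oe^\nu$,
$$(f_{g_o,\Lambda}+f_{z,M})(g_oe^\xi)=\tfrac12\|\xi\|_\Lambda^2+\tfrac12\|\xi-\nu\|_M^2+\mathcal O_3,$$
and this function does not depend on $g_o$. For small $\nu$, the implicit function theorem gives a unique critical point $\xi=Z(\Lambda,M,\nu)$ near zero. Let $F$ be the Hessian of the sum at $g_oe^Z$ in the body frame. Then (3) holds.

The functions $f_{g_o^+,\Lambda^+}$ and $f_{g_o,\Lambda}+f_{z,M}$ have the same first and second derivatives at $g_o^+$, so they differ by a constant. By induction, the filter returns the unique nearby critical point of the sum of all costs, together with its Hessian. This sum does not depend on the ordering.

If $V$ is two-sided, inversion maps $f_{h,\Lambda}$ to $f_{h^{-1},\mathrm{Ad}_h\cdot\Lambda}$, as is seen by comparing Taylor polynomials. It also preserves sums and critical points, which gives (5). The same argument applies to an automorphism preserving $V$. ∎

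### B. Classification

**Theorem 2.** *For a matrix Lie group $\mathrm G$, the following are equivalent.*

*(i) Some update rule is two-sided and order independent.*

*(ii) Some balanced rule has $\Delta(x,y)=o(|(x,y)|^3)$ for all $\Lambda_0,M_1,M_2$.*

*(iii) $[x,[x,y]]\in\mathrm{span}\{x,y\}$ for all $x,y\in\mathfrak g$.*

*(iv) Either $[\mathfrak g,[\mathfrak g,\mathfrak g]]=0$, or $\mathfrak g$ is isomorphic to $\mathfrak{so}(3)$, to $\mathfrak{sl}(2,\mathbb R)$, or to a semidirect product $\mathbb R\ltimes_A\mathbb R^{k-1}$ with $A^2=\pm I$.*

*Proof.* For $k\le1$, all four statements hold, with the linear Kalman rule in (i). Let $k\ge2$. Clearly (i) implies (ii). Under (ii), Theorem 1 gives $\kappa=0$, and orthonormalizing $x,y$ yields (iii).

*A triple product identity.* Assume (iii), and let
$$\beta(x,y):=\frac{\mathrm{tr}(\mathrm{ad}_x\mathrm{ad}_y)}{k-1}.$$
This multiple of the Killing form is symmetric and satisfies $\beta([x,y],z)=\beta(x,[y,z])$.

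For $x\neq0$, every nonzero vector of $\mathfrak g/\mathbb Rx$ is an eigenvector of the map induced by $\mathrm{ad}_x^2$. That map is therefore a scalar, and its trace shows that the scalar is $\beta(x,x)$. Hence $W(x):=\mathrm{ad}_x^2y-\beta(x,x)y$ is parallel to $x$. The polynomial identities $x_iW_j=x_jW_i$ show that $W=-\ell(x,y)x$ with $\ell$ bilinear. Polarizing in $x$ gives
$$[x,[z,y]]+[z,[x,y]]=2\beta(x,z)y-\ell(x,y)z-\ell(z,y)x.\tag{13}$$
Taking the trace in $z$ yields $-(k-1)\beta=2\beta-(k+1)\ell$, so $\ell=\beta$. Now exchange $y$ and $z$ in (13), subtract, and use the Jacobi identity. This gives
$$[x,[y,z]]=\beta(x,y)z-\beta(x,z)y.\tag{14}$$

*(iii) implies (i).* Equip $\mathcal A=\mathbb R\oplus\mathfrak g$ with the unit $1$ and the product
$$xy:=\tfrac14\beta(x,y)+\tfrac12[x,y],\qquad x,y\in\mathfrak g.$$
The invariance of $\beta$ and the Jacobi identity give
$$(xy)z-x(yz)=\tfrac14\big(\beta(x,y)z-\beta(y,z)x-[y,[x,z]]\big),$$
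which vanishes by (14). Thus $\mathcal A$ is associative. The conjugation $(s+x)^*:=s-x$ reverses products, so
$$N(s+x):=(s+x)(s+x)^*=s^2-\tfrac14\beta(x,x)$$
is multiplicative. Acting on $\mathcal A$ by left multiplication, $\mathrm G':=\{N=1\}$ is a matrix Lie group with Lie algebra $\mathfrak g$.

Let $V$ consist of the restrictions to $\mathrm G'$ of the quadratic forms on $\mathcal A$. Left translations and inversion extend to linear maps of $\mathcal A$, so they preserve $V$. Every automorphism of $\mathfrak g$ preserves $\beta$, extends to an automorphism of $\mathcal A$, and also preserves $V$.

Each quadratic form can be written uniquely as $c_0N+s\,c_1(x)+c_2(x)$, with $c_j$ homogeneous of degree $j$. Near the identity, $x$ is a chart of $\mathrm G'$ and $s=1+\mathcal O_2$. The restriction is then $c_0+c_1(x)+c_2(x)+\mathcal O_3$. Hence $V$ is minimal, and Lemma 3 gives a two-sided, order-independent rule on $\mathrm G'$.

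Use the same maps $Z,F$ on $\mathrm G$. For small residuals, order independence and the case $g_o=I$ of (5) involve only $Z$, $F$, the BCH series and exponentials of $\mathrm{ad}$. They therefore hold on $\mathrm G$ as well. Since the rule commutes with every automorphism of $\mathfrak g$, applying $\mathrm{Ad}_{g_o}$ gives (5) at every $g_o$.

*(iii) implies (iv).* If $\beta=0$, then (14) gives $[\mathfrak g,[\mathfrak g,\mathfrak g]]=0$.

If $\beta$ has rank one, its kernel $\mathfrak r$ is an ideal of codimension one. Choose $x$ with $\beta(x,x)=\pm1$ and set $A=\mathrm{ad}_x|_{\mathfrak r}$. By (14), $A^2=\pm I$ and $A[y,z]=0$ for $y,z\in\mathfrak r$. Thus $\mathfrak r$ is abelian.

If the rank is at least two, choose $\beta$-orthogonal $x,y$ with $\beta(x,x)\beta(y,y)\ne0$. By (14), $\ker\mathrm{ad}_x=\mathbb Rx$ and $\ker\mathrm{ad}_y=\mathbb Ry$. Also, $[x,[y,z]]=0$ for $z\in\{x,y\}^\perp$. So $\mathrm{ad}_y$ maps $\{x,y\}^\perp$ injectively into $\mathbb Rx$, and $k\le3$. The vector $v=[x,y]$ is orthogonal to $x$ and $y$, with $\beta(v,v)=-\beta(x,x)\beta(y,y)\ne0$. Hence $k=3$ and the Killing form is nondegenerate, which leaves $\mathfrak{so}(3)$ and $\mathfrak{sl}(2,\mathbb R)$.

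*(iv) implies (iii).* The nilpotent case is immediate, and $\mathfrak{so}(3)$ follows from the vector triple product. In $\mathfrak{sl}(2,\mathbb R)$, the matrices $x^2$ and $xy+yx$ are scalar, so $\mathrm{ad}_x^2y=4x^2y-2(xy+yx)x$ lies in the required span. In the semidirect product, $x=(s,v)$ and $y=(t,w)$ give $\mathrm{ad}_x^2y=\pm s(sy-tx)$. ∎

The case $A^2=-I$ covers all the planar groups $\mathrm{SE}_m(2)$. On $\mathrm{SO}(3)$ and $\mathrm{SE}(2)$, the construction recovers the quadratic costs behind [10], [11]. Geometrically, (14) expresses the projective flatness of the torsion-free Cartan–Schouten connection. The relation between bi-invariant projective structures and associative algebras goes back to Nomizu and Pinkall [16]. What Theorem 2 adds is that no update rule, whether or not it comes from a cost space, has both properties on any other group.

## VI. Navigation Case Study

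### A. The Lower Bound

Suppose that the state contains an attitude and a position with the $\mathrm{SE}(3)$ product. Let the prior covariance be block diagonal, with blocks $\sigma_R^2I_3$ and $\sigma_p^2I_3$ for these variables. With all other components zero, take
$$a=(\sigma_Re_3,0),\qquad b=\big(0,\sigma_p\tfrac{e_1+e_3}{\sqrt2}\big),\qquad n=\big(0,\sigma_p\tfrac{e_3-e_1}{\sqrt2}\big).$$
Then $[a,[a,b]]=(0,-\sigma_R^2\sigma_pe_1/\sqrt2)$, so $\kappa\ge\sigma_R^2/2$.

Theorem 1 thus gives a positive bound on $\mathrm{SE}(3)$, on $\mathrm{SE}_2(3)$, and on the group $\mathrm{SE}_2(3)\times\mathbb R^6$ with the initial covariance used in [1]. By Theorem 2, the attitude and bias group $\mathrm{SO}(3)\times\mathbb R^3$ is obstructed too, although neither of its factors is.

### B. Order Independence Without Equivalence

The following construction shows that the balance assumption in Theorem 1 cannot be dropped.

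**Theorem 3.** *For all $m,r\ge0$, the group $\mathrm{SE}_m(3)\times\mathbb R^{3r}$ has an order-independent update rule. If $m+r\ge1$, no such rule is balanced.*

*Proof.* Write the state as $(R,w)$, where $w=(p_1,\dots,p_m,b_1,\dots,b_r)\in\mathbb R^d$ and $d=3(m+r)$. Let $V$ be spanned by the polynomials of degree at most two in $w$ and by the entries of
$$R,\qquad p_i^\times R,\qquad Rb_j^\times.$$
Left translation by $(R',w')$ acts affinely on $w$ and sends these matrices to
$$R'R,\qquad R'p_i^\times R+(p_i')^{\times}R'R,\qquad R'Rb_j^\times+R'R(b_j')^{\times}.$$
Hence $V$ is left invariant. With $k=d+3$,
$$\dim V\le9+3d+\tfrac12(d+1)(d+2)=1+\tfrac12k(k+3).$$

It remains to obtain every second-order Taylor polynomial in the chart $(\omega,w)$, where $R=\exp\omega$. We have
$$\begin{aligned}R-I&=\omega^\times+\tfrac12\big(\omega\omega^{\mathsf T}-(\omega^{\mathsf T}\omega)I\big)+\mathcal O_3,\\ p_i^\times R-p_i^\times&=\omega p_i^{\mathsf T}-(p_i^{\mathsf T}\omega)I+\mathcal O_3,\\ Rb_j^\times-b_j^\times&=b_j\omega^{\mathsf T}-(\omega^{\mathsf T}b_j)I+\mathcal O_3.\end{aligned}$$
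The skew part of the first line gives the linear monomials in $\omega$. The map $X\mapsto X-(\mathrm{tr}X)I_3$ is invertible, so the remaining expressions give all quadratic monomials involving $\omega$. Those in $w$ alone belong to $V$.

Thus $V$ is minimal, and Lemma 3 applies. For $m+r\ge1$, the Lie algebra is not solvable and has dimension greater than three. It is therefore absent from (iv), and Theorem 2 gives the last claim. ∎

The group of [1] is the case $m=r=2$. This space also contains the exact negative log-likelihood of every Gaussian position measurement. Table I summarizes the results for direct measurements on that group.

**Table I.** Updates on $\mathrm{SE}_2(3)\times\mathbb R^6$.

| Update rule | Two-sided | Leading order of the worst-case gap |
|---|---|---|
| Rule (4) without reset | No | $\epsilon^2$ |
| LEKF with full-order reset | Yes | $\epsilon^3$ |
| Any other two-sided rule | Yes | $\epsilon^3$ |
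| Rule of Theorem 3 | No | No gap |

### C. The Size of Two-Sided Cost Spaces

A filter can instead store the accumulated cost itself, as an element of a larger two-sided cost space. Adding costs is then order independent and commutes with inversion. The next theorem determines how large such a space must be.

**Theorem 4.** *On $\mathrm{SE}_m(3)$, with $k=3m+3$, the smallest size of a two-sided cost space is*
$$\tfrac12k(k+3)+3m(m+1)=9\tbinom{m+2}{2}+6\tbinom{m+1}{2}.\tag{15}$$

*Proof.* We begin with the lower bound. A two-sided cost space $V$ is also invariant under right translations. Hence the compact group
$$\mathrm K=(\mathrm{SO}(3)\times\mathrm{SO}(3))\rtimes\mathbb Z_2$$
acts on $V/\mathbb R$ by left rotations, right rotations and inversion. For a representation $U$ of $\mathrm K$, let $U^+$ be the subspace fixed by inversion. It is a representation of the diagonal subgroup $\mathrm{SO}(3)$.

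We complexify and write $H_l$ for the irreducible representation of $\mathrm{SO}(3)$ of dimension $2l+1$. By the Clebsch–Gordan formula [18], $H_l\otimes H_{l'}$ contains each of $H_{|l-l'|},\dots,H_{l+l'}$ once. When $l=l'$, the even indices form the symmetric part and the odd indices form the antisymmetric part.

The quadratic Taylor term of $f\circ\exp$ is unchanged by inversion and is equivariant under the diagonal subgroup. It therefore maps $(V/\mathbb R)^+$ onto the quadratic forms on $\mathfrak g$. Since $\mathfrak g$ consists of $m+1$ copies of $H_1$, these forms contain $\binom{m+2}2$ copies of $H_2$ and $\binom{m+1}2$ copies of $H_1$.

Let $\mu_j(U)$ be the multiplicity of $H_j$ in $U^+$. By complete reducibility, it suffices to prove
$$\dim U\ge9\mu_2(U)+6\mu_1(U)\tag{16}$$
for irreducible $U$. Inversion exchanges the two rotation factors, so there are two types.

- **$U=H_l\otimes H_l$, with inversion acting as plus or minus the swap.** Then $U^+$ is the symmetric or the antisymmetric part, so $\mu_1+\mu_2\le1$. Both multiplicities vanish for $l=0$, and $\dim U\ge9$ otherwise.
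- **$U=(H_l\otimes H_{l'})\oplus(H_{l'}\otimes H_l)$ with $l<l'$.** Then $U^+\cong H_l\otimes H_{l'}$, so the right side of (16) is at most 15. The dimension is below 15 only for $(l,l')=(0,1),(0,2),(0,3)$. There it equals $6,10,14$, while the right side equals $6,9,0$.

This proves the lower bound.

For the construction, let $q$ be a unit quaternion representing $R$, and regard each $p_i$ as an imaginary quaternion. Set $d_0=q$ and $d_i=p_iq$, viewed as vectors in $\mathbb R^4$. Let $V$ be spanned by the constants and the functions
$$d_i^{\mathsf T}Ad_j,\qquad0\le i\le j\le m,\qquad A\in\mathbb R^{4\times4},\quad\mathrm{tr}A=0.$$
These functions do not depend on the sign of $q$. Each pair $i=j$ contributes at most 9 dimensions, and each pair $i<j$ at most 15. The total $9(m+1)+15\binom{m+1}2$ equals (15). Since $d_0^{\mathsf T}d_0=1$ and $d_0^{\mathsf T}d_j=0$ for $j\ge1$, the space also contains $d_0^{\mathsf T}Ad_j$ for every $A$ and every $j\geq0$.

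A left rotation multiplies all $d_i$ by one unit quaternion, and inversion replaces each $d_i$ by its conjugate. Both are orthogonal maps of $\mathbb R^4$, so they preserve tracelessness. A pure translation sends $d_i$ to $d_i+p_i'd_0$ for $i\geq 1$, which adds only forms involving $d_0$. Thus $V$ has the required invariances.

Near the identity, the imaginary parts $x_i=\mathrm{Im}\,d_i$ form a chart. In it, $\mathrm{Re}\,d_0=1+\mathcal O_2$ and $\mathrm{Re}\,d_i=\mathcal O_2$ for $i\ge1$. The space contains the entries of $(\mathrm{Re}\,d_0)x_j=x_j+\mathcal O_3$ and all forms $x_0^{\mathsf T}Xx_j$. For $i,j\ge1$, it contains
$$x_i^{\mathsf T}Xx_j-(\mathrm{tr}X)(\mathrm{Re}\,d_i)(\mathrm{Re}\,d_j)=x_i^{\mathsf T}Xx_j+\mathcal O_4.$$
All second-order Taylor polynomials occur, so $V$ is a two-sided cost space. ∎

The lower bound applies in particular to any exponential family whose sufficient statistics, together with the constants, span a two-sided cost space. The matching construction consists of costs that need not be bounded below, so it is not claimed to be a family of probability densities. Theorem 4 also does not bound arbitrary auxiliary memory. For example, a filter can avoid order dependence by storing a fixed linearization point and never relinearizing.

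## VII. Conclusions and Future Work

For direct measurements with small residuals, left–right equivalence can be combined with order independence exactly on the groups of Theorem 2. On every other matrix Lie group, each two-sided rule in the sense of Definition 1 has a cubic worst-case order gap, so the LEKF already has the best possible exponent. On the navigation groups, this gap is a consequence of left–right symmetry, since it can be eliminated with the same memory once that symmetry is abandoned.

The constant in (10) is small and has not been optimized, and we have not compared the statistical performance of the filters. Future work could determine the sharp constant, treat partial measurements and propagation, and decide whether every Lie group admits a minimal cost space.
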